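# General routing without the triangle inequality: a ratio below 3/2 with at most twelve visits per required vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general routing problem (GRP) asks for a cheapest closed walk in a graph $G=(V,E)$ that traverses all edges of a set $E'$ and passes exactly once through each vertex of a set $V'$. Jansen obtained the ratio $3/2$ for complete graphs with the triangle inequality, where slightly smaller ratios are now known. We drop both assumptions, which makes repeated visits unavoidable unless P = NP. For every graph with nonnegative costs in which a GRP tour exists, a randomized polynomial-time algorithm finds a closed walk that traverses $E'$ and visits each vertex of $V'$ between one and twelve times. Its expected cost is at most $3/2-10^{-121}$ times that of an optimal GRP tour.

*Keywords:* Approximation algorithms, routing, degree bounds

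## 1. Introduction

A vehicle serving a road network may have duties both at junctions and along roads. Let $G=(V,E)$ be an undirected graph with nonnegative rational edge costs $c$, and let $V'\subseteq V$ and $E'\subseteq E$. A *GRP tour* is a closed walk that traverses every edge of $E'$ and visits every vertex of $V'$ exactly once. Orloff's general routing problem [18] asks for a GRP tour of minimum cost $C_{opt}$. Its special cases include the traveling salesman problem (TSP), where $V'=V$ and $E'=\emptyset$, and the rural postman problem (RPP), where $V'=\emptyset$.

Most approximation results concern complete graphs with the triangle inequality. The ratio $3/2$ of Christofides [3] for the TSP was carried over to the RPP by Frederickson [4] and to the GRP by Jansen [10, Theorem 3.8]. Karlin, Klein and Oveis Gharan [11,12] lowered the ratio for the TSP by $10^{-36}$, and Gurvits, Klein and Leake [8] increased the saving to $10^{-34}$. Li, Li, Li, Xie and Yang [16] obtained $3/2-10^{-36}$ for the RPP. They also showed that every ratio for the metric TSP transfers to the RPP with an arbitrarily small loss.

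For arbitrary costs no constant ratio is possible unless P = NP [19]. One therefore permits a bounded number of visits, and still compares the cost with $C_{opt}$. For the TSP, Friggstad and Mousavi [5] reached the ratio $3/2$ with three visits per vertex, and Lee, Kwak and An [15] reached it with two. Both papers also treat general degree bounds and optional vertices. To our knowledge, no ratio below $3/2$ was known for any constant number of visits, even for the TSP.

In this paper we obtain the expected ratio $3/2-10^{-121}$, with at most twelve visits to each vertex of $V'$, for every instance that has a GRP tour (Theorem 3.8). Under Jansen's assumptions the repeated visits can be removed at no cost. With a much larger constant number of visits, a deterministic algorithm comes arbitrarily close to the ratio of [12] (Theorem 3.9). We do not improve the best ratio for metric instances, and we leave open whether two visits suffice for a ratio below $3/2$.

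The random tree of [11] has unbounded degrees, and a direct repair may cost more than the small saving. Our main tool is a dichotomy. Either some tree of degree four is already cheap enough, or the random tree is close to a minimum spanning tree for suitably modified costs. In the second case it can be repaired almost for free. Background on the TSP methods used here can be found in the book of Traub and Vygen [23].

## 2. Definitions and the TSP

Consider a graph with node set $N$. For $\emptyset\ne S\subsetneq N$, the *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. For a vector $z$ on the edges we write $z(F)=\sum_{e\in F}z_e$ and $c(z)=\sum_e c_ez_e$. We call $z\ge0$ *2-connected* if $z(\delta(S))\ge2$ for all cuts.

A multigraph $H$ is identified with its vector of multiplicities, and $d_H(v)$ is the degree of $v$. A cut is *$H$-odd* if it contains an odd number of edges of $H$. A *join for $H$* is an edge set $J$ such that all degrees of $H+J$ are even. We write $t^+=\max\{t,0\}$, and $[\cdot]$ for the indicator of a condition. All linear programs below are solved by the ellipsoid method [7].

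The heuristic of Christofides adds a cheapest join to a minimum spanning tree. Without the triangle inequality this may overload a vertex. For example, take the complete graph on $n$ vertices, with cost 0 on the edges at one vertex $u$ and cost 1 elsewhere. Then $C_{opt}=n-2$, while the heuristic doubles the star at $u$ and visits $u$ exactly $n-1$ times. We therefore use degree-bounded versions of both steps.

**Fact 2.1** (Singh and Lau [21]). *Let $F$ be a forest and let $a(v)$ be integers. Suppose that a convex combination $z$ of spanning trees containing $F$ satisfies $z(\delta(v))\le a(v)$ for all $v$. Then for any nonnegative costs $c$ one can find in polynomial time a spanning tree $T\supseteq F$ with $c(T)\le c(z)$ and $d_T(v)\le a(v)+1$ for all $v$.*

The usual statement has $F=\emptyset$. To force $F$ into the tree, add a large constant to the cost of every other edge.

**Fact 2.2** ([20, Theorem 36.8]; see [5] and [15, Lemma 14]). *Let $a(v)\equiv d_T(v)\pmod 2$ for all $v$. Suppose that $y\ge0$ has value at least 1 on every $T$-odd cut and $y(\delta(v))\le a(v)$ for all $v$. Then a cheapest join $J$ for $T$ with $d_J\le a$ can be found in polynomial time, and $c(J)\le c(y)$.*

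Now let $\hat x$ be a 2-connected vector on a complete graph with $\hat x(\delta(v))=2$ for all $v$, and with value 1 on an edge $e_0$. Without $e_0$ it is a convex combination of spanning trees. Let $\hat T$ be drawn from the distribution of maximum entropy with these marginals.

**Theorem 2.3** (Karlin, Klein and Oveis Gharan [11, Theorem 3.1]). *Let $\hat C$ be a Hamiltonian cycle through $e_0$, let $0<\eta\le10^{-12}$ and let $\beta>0$. There are a vector $s$ on the support of $\hat x$ and a vector $s^*\ge0$ on $\hat C$, both depending on $\hat T$, such that:*

1. *$s_e\ge-\beta\hat x_e$ and $\mathbb E s_e\le-1.04\cdot10^{-16}\beta\hat x_e$ for $e\ne e_0$.*
2. *$\mathbb E s^*_e\le218\eta\beta$ for $e\in\hat C$.*
3. *If $S$ avoids the ends of $e_0$, the cut $\delta(S)$ is $\hat T$-odd, and $\hat x(\delta(S))+|\hat C\cap\delta(S)|\le4+2\eta$, then $s(\delta(S))+s^*(\delta(S))\ge0$.*

In [11] the cycle is an optimal tour. As observed in [16], this is no restriction: give $e_0$ length 0 and all other edges length 1.

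We use three further known properties of $\hat T$.

- The number of its edges in any fixed set is distributed as a sum of independent Bernoulli variables [2,11].
- The presence of an edge is nonpositively correlated with every increasing function of the other edges [2,11].
- It can be sampled in polynomial time up to any fixed error in total variation ([1,22]; see [16, Lemma 4.3]).

From now on $\eta=10^{-20}$ and $\beta=\eta/5$. We need the following version, in which degrees may exceed 2.

**Lemma 2.4.** *Let $|N|\ge3$ and $r\in N$. Let $z$ be a rational 2-connected vector with $z(\delta(v))\le3$ for all $v$, whose support has no parallel edges. There is a random connected spanning multigraph $H$, which can be sampled in polynomial time up to any fixed error in total variation, such that:*

1. *$\mathbb E H=z$.*
2. *For $\emptyset\ne K\subsetneq N$, the expected number of components of $H[K]$ is at most $\frac12z(\delta(K))+[r\in K]$.*
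3. *For $e\in\delta(v)$ we have $\mathbb E\big[H_e\,(d_H(v)-19)^+\big]\le z_e\,(z(\delta(v))-1)^{18}/18!$.*
4. *For each Hamiltonian cycle $C^*$ there is a random vector $y\ge0$, jointly distributed with $H$ and supported on $C^*$ and the support of $z$. It has value at least 1 on all $H$-odd cuts and at least $1-\frac52\beta$ on all cuts, and*
$$\mathbb E c(y)\le\big(\tfrac14-1.04\cdot10^{-16}\beta\big)c(z)+\big(\tfrac14+218\eta\beta\big)c(C^*).$$

**Proof.** To *split* a node of degree $D\in[2,3]$, replace it by two twins. Give each twin half of the value of every incident edge, and join the twins by an edge of value $2-D/2$. The twins have degree 2, and the other degrees do not change. A new cut is an old cut, or isolates one twin, or has at least the average value of two old cuts. So the vector stays 2-connected.

Split every node once. Then split one copy of $r$ again, and call the new edge $e_0$. The resulting vector $\hat x$ satisfies the assumptions of Theorem 2.3. We obtain $H$ from $\hat T$ by identifying the copies of each node and deleting loops. This gives (1).

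Let $\hat K$ be the set of copies of nodes in $K$. The forest $\hat T[\hat K]$ has $|\hat K|-\frac12z(\delta(K))-[r\in K]$ edges in expectation. Identifying nodes creates no new components, so (2) follows.

The degree $d_H(v)$ is a Bernoulli sum that is never zero. Hence $Y=d_H(v)-1$ is a Bernoulli sum with mean $\mu=z(\delta(v))-1$, and
$$\mathbb E(Y-17)^+\le\mathbb E\binom{Y}{18}\le\frac{\mu^{18}}{18!}.$$
Let $f$ be a copy of $e$. Let $D_f\le Y+1$ count the edges of $\hat T$ other than $f$ that leave the set of copies of $v$. By the correlation property,
$$\mathbb E\big[[f\in\hat T](d_H(v)-19)^+\big]=\mathbb E\big[[f\in\hat T](D_f-18)^+\big]\le\hat x_f\,\mathbb E(Y-17)^+ .$$
Summing over $f$ gives (3).

For (4), lift $C^*$ to a cycle $\hat C$ through $e_0$ that visits the copies of each node consecutively. Project $s$ and $s^*$ back by summing over the copies of each edge, and put
$$y=\tfrac14(z+C^*)+s+s^*.$$
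Theorem 2.3 gives $y\ge0$ and the bound on the cost.

Consider a cut $\delta(S)$ with $r\notin S$, and let $t=z(\delta(S))+|C^*\cap\delta(S)|\ge4$. Since $z(\delta(S))\le t-2$,
$$y(\delta(S))\ge t/4-\beta(t-2).$$
The right side increases with $t$. It is always at least $1-\frac52\beta$, and it is at least 1 for $t\ge4+2\eta$. If $t\le4+2\eta$ and the cut is $H$-odd, then Theorem 2.3(3) gives $y(\delta(S))\ge t/4\ge1$. □

## 3. Heuristic for the GRP

We assume throughout that a GRP tour exists. First we build an auxiliary graph $A$ with node set $N$, similar to the one in [16].

- Each vertex of $V'$ is a node.
- For each $e\in E'$ and each end $u\notin V'$ of $e$, there is a separate node located at $u$.
- Each $e\in E'$ becomes an edge of cost $c_e$ between the nodes of its ends. These edges form the set $M$.
- Two distinct nodes, each incident with at most one edge of $M$, are joined by a *link* if $G$ has a path between their locations with no intermediate vertex in $V'$. The link costs as much as a shortest such path, which is 0 if the locations coincide.

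If $|N|\le2$ the problem is trivial, so let $|N|\ge3$. If $M\neq\emptyset$, we replace one edge $e\in M$ by a path of three edges of $M$ with costs $0,0,c_e$. The two new nodes get no links, and $r$ denotes the node between the first two edges. If $M=\emptyset$, then $r$ is any node.

**Lemma 3.1.** (1) *The graph $A$ has a Hamiltonian cycle $C^*\supseteq M$ of cost $C\le C_{opt}$.*

(2) *A connected Eulerian spanning multigraph in $A$ that contains $M$ and uses each edge at most twice yields a closed walk in $G$ of the same cost. The walk traverses $E'$, and its number of visits to $v\in V'$ is half the degree of $v$.*

**Proof.** (1) In an optimal GRP tour select one traversal of each required edge. The ends of these traversals and the visits to $V'$ order the nodes cyclically. Consecutive nodes are joined by a selected traversal or by a subwalk with no intermediate vertex in $V'$. Replace each such subwalk by a link.

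(2) The three pieces of the subdivided edge have multiplicities of equal parity, hence equal multiplicities. Undo the subdivision, take an Euler tour, and expand the links. □

If $M$ contains a cycle, then $M=C^*$ and we are done. So let $M$ be a forest. Let $x$ be an optimal solution of
$$\min\{c(x):\ x\text{ is 2-connected},\ x(\delta(v))=2\ (v\in N),\ x_e=1\ (e\in M)\}.\tag{1}$$
Then $c(x)\le C$. The edges between two nodes have total value at most 1, so the support of $x$ has no parallel edges.

Let $P$ be the convex hull of the spanning trees of $A$ that contain $M$. A 2-connected vector dominates a convex combination of spanning trees [20, Chapter 50]. Applying this after contracting $M$ shows that $x$ dominates a point of $P$. Put
$$\tau=\min\{c(z):\ z\in P,\ z(\delta(v))\le3\ (v\in N)\},\qquad g=c(x)-\tau\ge0.\tag{2}$$

The algorithm uses the constants
$$\varepsilon=10^{-40},\qquad\sigma=10^{-80},\qquad\gamma=10^{-121}.$$
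Its steps (3), (4) and (8) are specified in the lemmas that follow.

**Algorithm 3.2.**

1. Construct $A$ and solve the programs (1) and (2).
2. If $g>\gamma c(x)$, use Fact 2.1 to find a tree $T\supseteq M$ with $c(T)\le\tau$ and degrees at most 4, and go to step (9).
3. Compute the weights $w$ of Lemma 3.3.
4. Compute the vector $x'$ of Lemma 3.5 for $h=1+1/\varepsilon$ and the objective $w+\Phi$, with $\Phi$ as defined before Lemma 3.4.
5. Sample $H$ by Lemma 2.4 for $z=x'$, with error at most $\sigma$.
6. Compute a minimum spanning tree $B$ of $A$ for $w$ by Kruskal's algorithm. Break ties first in favor of $M$ and then in favor of edges of $H$.
7. At each node with $X>19$ links of $H$, counted with multiplicity, mark the $X-19$ copies of least weight. Let $F$ consist of the links of $B$ that have an unmarked copy in $H$.
8. Extend $M\cup F$ to the tree $T$ of Lemma 3.6.
9. Find a cheapest join $J$ for $T$ with $d_J(v)\le24-d_T(v)$ for all $v$. Output the walk given by $T+J$.

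Until Theorem 3.8 we analyze the case $g\le\gamma c(x)$. Lemma 3.5 does not use this assumption. We first show that $x$ weighs little more than a minimum spanning tree for suitable weights.

**Lemma 3.3.** *One can compute in polynomial time weights $w$ with $w=0$ on $M$ and $w\ge c$ on the links, whose distinct positive values differ by factors of at least $1+\sigma$, such that*
$$c(M)+w(x)\le(1+2\sigma)C,\qquad 0\le w(x)-m\le2\gamma C.$$
*Here $m$ is the minimum $w$-weight of a spanning tree.*

**Proof.** Let $\lambda\ge0$ be optimal dual multipliers for the degree constraints in (2). Put $p_{uv}=c_{uv}+\lambda_u+\lambda_v$ on links and $p=0$ on $M$. Let $B_0\supseteq M$ be a minimum spanning tree for $p$, and let $b(v)=2-d_M(v)$. Duality and the degree equations of (1) give
$$\tau=c(M)+p(B_0)-\sum_v\lambda_v(b(v)+1),\qquad c(x)=c(M)+p(x)-\sum_v\lambda_vb(v).$$
Thus $g=(p(x)-p(B_0))+\sum_v\lambda_v$, and both terms are nonnegative. It follows that
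$$p(x)-p(B_0)\le g,\qquad c(M)+p(x)\le c(x)+2g.$$

If $p=0$, take $w=0$. Otherwise we use the standard device of a shifted geometric grid. For $a>0$, obtain $w^a$ by rounding each positive $p_e$ up to the set $\{a(1+\sigma)^j:j\in\mathbb Z\}$. Rounding is monotone, so $B_0$ remains a minimum spanning tree.

If $\ln a$ is uniform in $[0,\ln(1+\sigma))$, then $\mathbb Ew^a=\kappa p$ for a constant $\kappa\le1+\sigma$. Hence some $a$ satisfies
$$w^a(x)-w^a(B_0)\le(1+\sigma)g\le2\gamma C.$$
The left side is nonnegative and is unchanged when $a$ is multiplied by $1+\sigma$. It is proportional to $a$ on each left-closed interval between consecutive numbers of the form $p_e(1+\sigma)^j$. Its minimum is therefore attained at some $a=p_e>0$, and we try all these values. Finally,
$$c(M)+w(x)\le(1+\sigma)(c(x)+2g)\le(1+2\sigma)C.\qquad\square$$

Next we measure how far $H$ is from containing a minimum spanning tree. For $t\ge0$, let $\mathcal K_t$ be the set of components formed by the edges of weight at most $t$. A *cluster* is a member $K$ of some $\mathcal K_t$, and $w_K$ is the least such $t$. Let $K(e)$ be the smallest cluster containing both ends of $e$. We call $e$ *long* if $w_e>w_{K(e)}$. Define
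$$\Psi(z)=\sum_{K\ne N}w_K\Big(\tfrac12z(\delta(K))-1+[r\in K]\Big)+\sum_{e\text{ long}}w_{K(e)}z_e ,$$
where the first sum runs over clusters.

We have $\Psi(z)=\Phi(z)-\Phi_0$, where $\Phi$ is linear with nonnegative coefficients and $\Phi_0=\sum_{K\not\ni r}w_K$. For each cluster with $w_K>0$, a minimum spanning tree has an edge $e$ of weight $w_K$ with $K(e)=K$. Hence $\Phi_0\le m$.

**Lemma 3.4.** (1) *Every 2-connected vector $z$ satisfies $0\le\sigma\Psi(z)\le w(z)-m$.*

(2) *If $H$ is drawn from $z$ as in Lemma 2.4, then the tree $B$ of step (6) satisfies $\mathbb E\,w(B\setminus H)\le\Psi(z)$.*

**Proof.** (1) Let $L_t$ be the set of edges of weight greater than $t$ that lie inside a member of $\mathcal K_t$. Then
$$z(\{e:w_e>t\})-(|\mathcal K_t|-1)=\sum_{K\in\mathcal K_t\setminus\{N\}}\Big(\tfrac12z(\delta(K))-1+[r\in K]\Big)+z(L_t).$$
The integral of the left side over $t\ge0$ is $w(z)-m$. All terms on the right are nonnegative. By the spacing of the weights, a cluster $K$ belongs to $\mathcal K_t$ on an interval of length at least $\sigma w_K$. Likewise, a long edge $e$ belongs to $L_t$ on an interval of length at least $\sigma w_{K(e)}$.

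(2) Let $K$ be a cluster with $w_K>0$. Suppose that $H[K]$ has $k$ components, and that $H$ has $l$ long edges with $K(e)=K$. All other edges of $H$ between different maximal subclusters of $K$ have weight exactly $w_K$.

After Kruskal's algorithm has scanned these edges, at most $k+l$ components remain in $K$. So it selects at most $k-1+l$ edges of weight $w_K$ in $K$ that are not in $H$. For $K=N$ we have $k=1$. Multiply by $w_K$, sum over the clusters, and apply Lemma 2.4(1) and (2). □

Theorem 2.3 gives no pointwise upper bound on $s$. To control the degrees of the join, we make the support of $x$ sparse. The next lemma is a form of the degree-bounded rounding theorem of Kumar and Swamy [13], which sharpens work of Hershkowitz, Klein and Zenklusen [9]. We include a proof by the method of [13].

**Lemma 3.5.** *Let $h\ge2$ be a fixed integer and let $\varphi$ be a nonnegative linear objective. One can compute in polynomial time a 2-connected vector $x'$, with support contained in that of $x$, such that $(h-1)x'$ is integral and*
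$$x'_e=\frac h{h-1}\quad(e\in M),\qquad x'(\delta(v))\le\frac{2h+2}{h-1}\quad(v\in N),\qquad\varphi(x')\le\frac h{h-1}\varphi(x).$$

**Proof.** We maintain chosen edges $I$, undecided edges $U$ and constrained nodes $W$. Initially $I$ has $h$ copies of each edge of $M$, $U$ has $h$ copies of each link in the support of $x$, and $W=N$. Put $f(S)=2h-|I\cap\delta(S)|$. Minimize $\varphi(z)$ over $z\in[0,1]^U$ subject to
$$z(\delta(S))\ge f(S)\ \text{ whenever } f(S)\ge3,\qquad z(\delta(v))\le f(\{v\})\ \text{ for } v\in W.$$
Giving every copy of $e$ the value $x_e$ is feasible at the start.

To separate the cut constraints, compute a minimum cut of $I+z$. If its value is below $2h-2$, it gives a violated constraint. Otherwise all cuts of value below $2h$ are within a factor 2 of the minimum, and they can be listed in polynomial time [17].

Take an optimal vertex $z$. If it has integral coordinates, delete the edges of value 0 and move the edges of value 1 to $I$. Otherwise remove from $W$ a node with at most three edges of $U$; we show below that one exists. Repeat until $U=\emptyset$.

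Each step keeps the remaining part of $z$ feasible, so finally $\varphi(I)\le h\varphi(x)$ and $f(S)\le2$ for all cuts. When a node leaves $W$, either it has no undecided edges, or it has at most $2h-1$ chosen edges and at most three undecided ones. All final degrees are thus at most $2h+2$, and $x'=I/(h-1)$ is as required.

It remains to exclude that $U\ne\emptyset$, that $0<z_e<1$ for all $e\in U$, and that all nodes of $W$ have at least four edges of $U$. Call $S$ *tight* if $z(\delta(S))=f(S)\ge3$, and let $\chi_S$ be the incidence vector of $\delta(S)\cap U$. Suppose that two tight sets $X,Y$ cross, that is, all four corners
$$S_1=X\cap Y,\quad S_2=X\setminus Y,\quad S_3=N\setminus(X\cup Y),\quad S_4=Y\setminus X$$
are nonempty. Both $f(S_1)+f(S_3)$ and $f(S_2)+f(S_4)$ are at least $f(X)+f(Y)\ge6$.

If $f(S_1),f(S_3)\ge3$, then the inequality $\chi_{S_1}+\chi_{S_3}\le\chi_X+\chi_Y$, feasibility and $z>0$ show that both corners are tight and that equality holds. The same applies to $S_2,S_4$.

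In the remaining case we may exchange and complement $X,Y$ so that $f(S_1),f(S_2)\le2$. Then $f(S_3),f(S_4)\ge4$. The number $f(X)-f(S_1)-f(S_2)$ is even and at least $-1$, hence nonnegative. Therefore
$$f(S_3)+f(S_4)\ge2f(X)+2f(Y)-f(S_1)-f(S_2)\ge f(X)+2f(Y).$$
Since $\chi_{S_3}+\chi_{S_4}\le\chi_X+2\chi_Y$, again both corners are tight and equality holds.

In every case, each of $\chi_X,\chi_Y$ is a linear combination of the other and of vectors of tight corners. Let $\mathcal L$ be a maximal cross-free family of tight sets. If $Y$ crosses $X\in\mathcal L$, every corner crosses fewer members of $\mathcal L$ than $Y$ does. By induction, the vectors of $\mathcal L$ span those of all tight sets.

Represent the cuts of $\mathcal L$ by their sides avoiding $r$, and add the singletons whose degree constraints hold with equality. As $z$ is a vertex, this laminar family contains $|U|$ sets with linearly independent vectors. Each of their cuts has an integral $z$-value and at least four edges of $U$.

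We claim that a member containing $j$ of these sets, itself included, contains at least $2j+2$ ends of edges of $U$. This is clear for minimal members, and it follows by induction for members with at least two children. Let $S$ have a single child $S'$. Their cuts are different and have integral values, so they differ in at least two fractional edges. Thus $S\setminus S'$ contains two further ends, and the claim follows. It gives $2|U|\ge2|U|+2$, a contradiction. □

In step (4) we have $h/(h-1)=1+\varepsilon$ and $x'(\delta(v))\le2+4\varepsilon$. Lemmas 3.3 and 3.4 give
$$(w(x)-m)+\Psi(x)\le2\gamma(1+1/\sigma)C\le0.3\,\varepsilon C.$$
Since $m+\Phi_0\le2(1+2\sigma)C$, we get $(w+\Phi)(x)\le2.1\,C$. Passing to $x'$ raises this objective by at most $2.1\,\varepsilon C$, so
$$(w(x')-m)+\Psi(x')\le3\varepsilon C.\tag{3}$$
Both terms are nonnegative by Lemma 3.4. Consequently
$$\max\{c(x'),w(x')\}\le(1+\varepsilon)c(M)+w(x')\le(1+5\varepsilon)C.\tag{4}$$

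A loss of order $\varepsilon C$ in the tree would exceed our final saving. The next lemma avoids this loss.

**Lemma 3.6.** *For every outcome $H$, one can find in polynomial time a spanning tree $T\supseteq M\cup F$ with $w(T)\le w(x)$ and all degrees at most 22.*

**Proof.** Let $R\supseteq M$ be a spanning tree and let $f\in F\setminus R$. The cycle of $f$ in $R+f$ and the cut defined by $B-f$ share an edge $e\ne f$. Then $e\notin B$, so $e\notin M\cup F$. Moreover $w_e\ge w_f$, because $B$ is a minimum spanning tree. Replacing $e$ by $f$ and repeating, we insert all of $F$ into $R$ without increasing its weight.

Do this for each tree in a convex combination that represents a point of $P$ dominated by $x$. We obtain a convex combination $z$ of trees containing $M\cup F$, with $w(z)\le w(x)$ and $z\le x+F$. Step (7) ensures $d_F\le19$, so $z(\delta(v))\le21$. Now apply Fact 2.1 with the weights $w$. □

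Let $Z$ be the set of edges whose multiplicities in $H$ and $T$ differ in parity.

**Lemma 3.7.** *If $H$ is sampled without error, then $\mathbb E c(Z)\le3.2\cdot10^{-17}C$.*

**Proof.** Let $e=uv\in M$ have positive cost, so that $r\notin\{u,v\}$. We have
$$x'(\delta(\{u,v\}))\le2(2+4\varepsilon)-2(1+\varepsilon)=2+6\varepsilon.$$
No other edge of the support joins $u$ and $v$, so Lemma 2.4(2) gives $\Pr[H_e=0]\le3\varepsilon$. Hence
$$\mathbb E|H_e-1|=\mathbb EH_e-1+2\Pr[H_e=0]\le7\varepsilon,$$
and $\mathbb Ec(Z\cap M)\le7\varepsilon C$.

Let $D$ be the total weight of the marked copies. The copies marked at $v$ weigh at most
$$\tfrac1{20}(d_H(v)-19)^+\sum_{e\in\delta(v)}w_eH_e.$$
By Lemma 2.4(3) and inequality (4),
$$\mathbb ED\le2\,\frac{(1+4\varepsilon)^{18}}{20\cdot18!}\,w(x')\le1.58\cdot10^{-17}C.$$

Both $H$ and $T$ contain $F$, and $w(F)\ge m-w(B\setminus H)-D$. Therefore
$$c(Z\setminus M)\le w(H)+w(T)-2w(F)\le(w(H)-m)+(w(x)-m)+2w(B\setminus H)+2D.$$
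By Lemmas 3.3 and 3.4 and inequality (3), the expectation is at most $(6\varepsilon+2\gamma+3.16\cdot10^{-17})C$. Adding $7\varepsilon C$ proves the lemma. □

We can now state the main result.

**Theorem 3.8.** *Let $G=(V,E)$ be any undirected graph with nonnegative rational costs, and let $V'\subseteq V$ and $E'\subseteq E$ be such that a GRP tour exists. Algorithm 3.2 runs in randomized polynomial time. It always returns a closed walk that traverses every edge of $E'$ and visits every vertex of $V'$ at least once and at most twelve times. The expected cost of the walk is at most $(\frac32-10^{-121})\,C_{opt}$.*

**Proof.** In both branches $d_T\le22$. The vector $x/2$ has value at least 1 on all cuts and degree 1 at every node. By Fact 2.2, the join of step (9) exists and costs at most $c(x)/2$. All degrees of $T+J$ are at most 24, so Lemma 3.1 gives the bound on the visits.

If $g>\gamma c(x)$, the cost is at most
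$$\tau+\tfrac12c(x)=\tfrac32c(x)-g\le(\tfrac32-\gamma)C.$$

Otherwise, Lemmas 3.3 and 3.6 give $c(T)\le c(M)+w(x)\le(1+2\sigma)C$. Suppose first that $H$ is sampled without error, and let $y$ be the vector of Lemma 2.4(4) for $C^*$. Define
$$y'_e=\min\{1,\ y_e+\tfrac52\beta\,[e\in Z]\}.$$
A $T$-odd cut is $H$-odd or contains an edge of $Z$. In both cases its $y'$-value is at least 1. By inequality (4) and Lemma 3.7,
$$\mathbb Ec(y')\le\Big(\tfrac12+2\varepsilon-\beta\big(1.04\cdot10^{-16}-218\eta-8\cdot10^{-17}\big)\Big)C\le\big(\tfrac12-4\cdot10^{-38}\big)C.$$

At each node, the support of $y'$ has at most $2h+2$ edges from $x'$, two from $C^*$ and 22 from $T$. Thus $y'(\delta(v))\le10^{41}$. Put $\theta=10^{-41}$ and
$$y''=(1-\theta)\,x/2+\theta y'.$$
This vector has value at least 1 on all $T$-odd cuts, and $y''(\delta(v))\le2\le24-d_T(v)$. Fact 2.2 gives
$$\mathbb Ec(J)\le\mathbb Ec(y'')\le\big(\tfrac12-4\cdot10^{-79}\big)C.$$

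Every outcome costs at most $2C$, so the sampling error adds at most $2\sigma C$ to the expectation. The expected cost is therefore at most
$$\big(\tfrac32+4\sigma-4\cdot10^{-79}\big)C\le\big(\tfrac32-\gamma\big)C.$$
Since $C\le C_{opt}$, the theorem follows. □

Lemma 3.5 alone gives a larger saving at the price of many more visits. We handle the required edges by subdivision, following Lampis [14] and Li et al. [16]. By the *subtour relaxation* we mean program (1) with $M=\emptyset$.

**Theorem 3.9.** *Suppose that a polynomial-time algorithm for the metric TSP always returns a tour of cost at most $\alpha$ times the value of the subtour relaxation. Let $h\ge2$ be a fixed integer. For every instance of Theorem 3.8, one can find in polynomial time a closed walk that traverses $E'$, visits each vertex of $V'$ between 1 and $2h+2$ times, and costs at most*
$$\Big(\frac{\alpha h}{h-1}+\frac2h\Big)C_{opt}.$$

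**Proof.** Apply Lemma 3.5 with $\varphi=c$. In the support of $x'$, divide each $e\in M$ into $h$ pieces of equal cost, each with value $x'_e\ge1$. The vector remains 2-connected. By the parsimonious property [6], the subtour relaxation for the shortest-path metric of this graph has value at most $c(x')$. We thus obtain a connected Eulerian spanning multigraph of cost at most $\alpha c(x')$.

It misses at most one piece of each edge of $M$. Add two copies of every missing piece, at a total cost of at most $2c(M)/h$. Then reduce all positive multiplicities to 1 or 2, keeping their parity. The pieces of an edge now have equal multiplicities. Each node has at most $2h+2$ edges in the support, so Lemma 3.1 completes the proof. □

By [12] we may take $\alpha=\frac32-10^{-36}$ with a deterministic algorithm. For $h=10^{38}$, the resulting ratio is below $\frac32-9\cdot10^{-37}$.

Let us return to the example of Section 2. There $c(x)=n-2$ and $\tau=n-4$, so $g=2$. For large $n$, step (2) does not apply, although a minimum spanning tree costs nothing. The multiplier $\lambda_u=1$, with all others zero, is optimal and gives every edge the weight 1. All spanning trees then have the same weight, so edges removed in step (7) can be replaced at no extra weight.

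Finally, suppose that $G$ is complete and satisfies the triangle inequality. Each maximal path of $M$ occurs once or twice in our Eulerian multigraph, because its inner nodes have no links. Replace a second copy by the link between its ends, and take an Euler tour. Keep one occurrence of each node, next to its edge of $M$ if it has one, and short-cut the others as in [10]. This gives a Hamiltonian cycle containing $M$ of no greater cost. Under Jansen's assumptions, both theorems therefore yield tours that visit each vertex of $V'$ exactly once.
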